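\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent{\bf Proof:}\ \rm}{\hfill$\Box$\par\medskip}
\def\R{\mathbb{R}}
\def\Ex{\mathsf{E}\,}
\def\T{\mathcal{T}}
\def\vf{\varphi}
\def\la{\langle}
\def\ra{\rangle}

\title{\bf The Price of Simple Quartic Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov's Damped Quartic Newton Method minimizes a convex quartic polynomial at an absolute
linear rate, but it uses a norm which is as complicated as the polynomial itself. If this norm
is replaced by a simpler one with condition number $q$, the bound on the number of iterations
grows as $q^{-1/3}$. We ask how simple such a norm can be. We prove that in dimension $n$, for
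all $q \in (0,\frac12]$, computing the fourth power of the cheapest admissible quartic norm
takes $\Theta(n^2 + q^2n^4/\ln n)$ arithmetic operations in the worst case. Thus, unlike the
norms $\|Ax\|_4$, general quartic norms cannot be compressed by a power of $n$ at constant
distortion. On the other hand, the cost of the norm falls much faster than the number of
iterations grows. This leads to a multilevel method. After one randomized preprocessing of the
leading form, it halves the residual of a convex quartic polynomial in $O(n^4)$ operations,
which is the cost of reading its coefficients. This bound contains no condition number.
\end{abstract}

\section{Introduction}

\noindent{\bf Motivation.}
Consider the problem
\begin{equation}\label{prob}
F^* = \min_{x \in \R^n} \big[\, F(x) = f(x) + \psi(x) \,\big],
\end{equation}
where $f$ is a convex polynomial of degree four and $\psi$ is a proper closed convex function.
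Let $d(x) = f_4[x]^4$ be the leading form of $f$. We always assume that it is positive definite.
Then $d$ is convex and $d^{1/4}$ is a norm. We call such norms {\em quartic} (see
\cite{Rez,AKH} for their general properties).

Nesterov \cite{Nes} proved that the damped Newton method regularized by $d$ reduces the residual
in (\ref{prob}) by an absolute factor at each iteration. For a general polynomial this is not
yet an algorithm, since the auxiliary problem contains the same form $d$. For this reason,
Section 4 of \cite{Nes} allows one to replace $d$ by the fourth power $\vf$ of a {\em simpler}
norm, such that
\begin{equation}\label{approx}
q\,\vf(x) \;\le\; d(x) \;\le\; \vf(x), \qquad x \in \R^n .
\end{equation}
The relaxed method halves the residual in $O(q^{-1/3})$ iterations. This tells us what we pay
for a simplification, but not what we can get for it. {\em How simple can a norm with condition
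number $q$ be?}

This question seems to have been studied only for Euclidean $\vf$, or for forms $d$ of special
structure. Dragomir and Nesterov \cite{DN}, extending the constructions of \cite{Lew,CP}, found
a Euclidean norm with $q = 1/n$ for every sum of squares of positive semidefinite quadratic
forms. This value is the best possible for Euclidean norms. For $d(x) = \|Ax\|_4^4$, one can
have $q = \frac12$ with a matrix of only $O(n^2 \ln n)$ rows \cite{BLM}, that is, at the cost of
$O(n^3 \ln n)$ operations. Both results reweight the terms of a given decomposition of $d$ into
simple convex pieces. A general convex form has about $n^4/24$ coefficients and comes with no
such decomposition.

We measure simplicity by the number of arithmetic operations. Denote by $\mathcal{C}(n,q)$ the
smallest $N$ such that every positive definite convex quartic form $d$ on $\R^n$ satisfies
(\ref{approx}) with a convex quartic form $\vf$ computable in $N$ operations. Our main result is
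that
\begin{equation}\label{main}
\mathcal{C}(n,q) \;=\; \Theta\Big( n^2 + \frac{q^2 n^4}{\ln n} \Big),
\qquad n \ge 2, \quad 0 < q \le \tfrac12,
\end{equation}
with absolute constants on both sides.

The exponent $2$ of $q$ in (\ref{main}) is larger than the exponent $\frac13$ in the number of
iterations. Moreover, the auxiliary problem of the relaxed method is again of the form
(\ref{prob}). Hence it is profitable to apply the method to its own auxiliary problem, with
cheaper and cheaper norms. Recursions of this kind are known for Laplacian systems \cite{ST}
and for $p$-norm flows \cite{KPSW}, where they rely on the structure of graphs. Here convexity
alone is enough. For $\psi \equiv 0$, after a preprocessing of $d$, we spend $O(n^4)$ operations
per digit of accuracy, as for a constant number of gradients of a dense polynomial. For
comparison, cutting plane methods use $\tilde O(n)$ gradients \cite{LSW}. The accelerated method
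of Bullins \cite{Bul} uses $\tilde O(q^{-1/5})$ gradients, where $q$ refers to a Euclidean norm,
so that this bound is at least $n^{1/5}$ in the worst case.

\medskip\noindent{\bf Contents.}
In Section \ref{sc-bal}, we show that in suitable coordinates a convex quartic form has a very
small Frobenius norm, and we explain how to find these coordinates. In Section \ref{sc-up}, we
derive the upper bound in (\ref{main}), and we give a fast randomized construction which is
nearly optimal for $q \ge n^{-1/2}\ln^2 n$. Section \ref{sc-low} contains the lower bound. In
Section \ref{sc-ml}, we present the Multilevel Quartic Newton Method. In Section \ref{sc-tot},
we discuss its total cost, including the preprocessing.

\medskip\noindent{\bf Notation.}
Everywhere $n \ge 2$. The letters $c$ and $C$ denote positive absolute constants, which may
change from line to line, and $\tilde O$ hides logarithmic factors. We write $|x|$ for the
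standard Euclidean norm. Matrices carry the trace inner product. For a $4$-linear form $S$, we
use the abbreviations $S[x]^4 = S[x,x,x,x]$ and $S[x]^2[y]^2 = S[x,x,y,y]$. Its Frobenius norm
$\|S\|_F$ is the Euclidean norm of its $n^4$ coefficients, and
\[
\|S\| = \max \{\, S[x_1,x_2,x_3,x_4] : \; |x_i| \le 1 \,\}.
\]
If $S$ is symmetric, then $\|S\| = \max_{|x|=1} |S[x]^4|$ by Banach's theorem \cite{Ban}.

A polynomial is {\em computable in $N$ operations} if it is the last result of a sequence of at
most $N$ additions, subtractions and multiplications, whose operands are variables, arbitrary
real constants, or previous results. When estimating the cost of methods, we also work in real
arithmetic. As usual, we charge $O(n^3)$ operations for a spectral decomposition, and for
minimizing the sum of a convex quadratic function and a multiple of $|x - \bar x|^4$.

The following lemma converts additive approximations into norms. For $d = 0$ it is close to an
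observation of Blekherman \cite{Ble}.

\begin{lemma}\label{lm-pert}
Let $d(x) = f_4[x]^4$ be convex, with symmetric $f_4$, and let $S$ be a $4$-linear form with
$\|S - f_4\| \le \eta$. Then $\vf(x) = S[x]^4 + 3\eta|x|^4$ is convex, and
\begin{equation}\label{pert}
d(x) + 2\eta|x|^4 \;\le\; \vf(x) \;\le\; d(x) + 4\eta|x|^4 .
\end{equation}
\end{lemma}
\begin{proof}
The bounds (\ref{pert}) are immediate. Symmetrization of $S$ does not change $\vf$ and does not
increase $\|S - f_4\|$. For symmetric $S$,
\[
\tfrac{1}{12}\la \nabla^2\vf(x)y,y\ra = S[x]^2[y]^2 + \eta\big(|x|^2|y|^2 + 2\la x,y\ra^2\big)
\ge f_4[x]^2[y]^2 = \tfrac{1}{12}\la \nabla^2 d(x)y,y\ra \ge 0 .
\]
\end{proof}

\section{Balanced quartic forms}\label{sc-bal}

Let $d(x) = f_4[x]^4$ be convex and positive definite, with symmetric $f_4$. By Theorem 1 in
\cite{Nes},
\begin{equation}\label{cs}
0 \;\le\; f_4[x]^2[y]^2 \;\le\; \sqrt{d(x)\,d(y)}, \qquad x,y \in \R^n .
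\end{equation}
Define a linear operator $\T$ on symmetric matrices by $\la \T(xx^T)y,y\ra = f_4[x]^2[y]^2$. It
is self-adjoint, and by (\ref{cs}) it preserves the semidefinite order. Since
$xx^T \preceq |x|^2 I$, we have
\begin{equation}\label{dTI}
d(x) \;\le\; |x|^2 \la \T(I)x,x\ra .
\end{equation}
In particular, $\T$ preserves positive definiteness.

\begin{definition}
The form $d$ is called {\em balanced} if $\frac14 I \preceq \T(I) \preceq I$.
\end{definition}

For $d(x) = \|Ax\|_4^4$, this is an approximate Lewis position \cite{Lew}.

\begin{theorem}\label{th-bal}
If $d$ is balanced, then
\begin{equation}\label{round}
\tfrac{1}{48n}|x|^4 \;\le\; d(x) \;\le\; |x|^4, \qquad x \in \R^n,
\end{equation}
\begin{equation}\label{frob}
\|f_4\|_F^2 \;\le\; \tfrac92\, n .
\end{equation}
\end{theorem}
\begin{proof}
The upper bound in (\ref{round}) follows from (\ref{dTI}). Let $A \succeq 0$, and let $\gamma$
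be a centered Gaussian vector with covariance $A$. By the formula for Gaussian fourth moments,
\begin{equation}\label{wick}
\Ex d(\gamma) = 3\la \T(A),A\ra .
\end{equation}
Write $A = \sum_i \lambda_i u_iu_i^T$ in an orthonormal basis. The symmetric matrix
$P_{ij} = f_4[u_i]^2[u_j]^2$ has nonnegative entries, and its row sums are
$\la \T(I)u_i,u_i\ra \le 1$. Hence
\[
\la \T(A),A\ra = \sum_{i,j} P_{ij}\lambda_i\lambda_j
\le \tfrac12 \sum_{i,j} P_{ij}(\lambda_i^2+\lambda_j^2) \le \|A\|_F^2 .
\]
Together with (\ref{cs}) and (\ref{wick}), this gives
\begin{equation}\label{key}
\la \T(xx^T),A\ra^2 = \big(\Ex f_4[x]^2[\gamma]^2\big)^2 \le d(x)\,\Ex d(\gamma)
\le 3\,d(x)\,\|A\|_F^2 .
\end{equation}
For $A = I$, the left-hand side is $\la \T(I)x,x\ra^2 \ge \frac{1}{16}|x|^4$, and we get the
lower bound in (\ref{round}).

The matrix $\T(xx^T)$ is itself positive semidefinite. Taking it for $A$ in (\ref{key}), we
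obtain $\|\T(xx^T)\|_F^2 \le 3d(x)$. Let us average this inequality over a standard Gaussian
vector $x = g$. For symmetric $M$ we have $\Ex \la Mg,g\ra^2 \ge 2\|M\|_F^2$. Applying this to
each entry of $\T(gg^T)$, we get
\[
2\|f_4\|_F^2 \le \Ex \|\T(gg^T)\|_F^2 \le 3\,\Ex d(g) = 9\la \T(I),I\ra \le 9n .
\]
\end{proof}

The order $1/n$ in (\ref{round}) agrees with \cite{DN} and with the general estimates for spaces
of type 2 and cotype 4 \cite{TJ}. The essential inequality for us is (\ref{frob}). Without
convexity, a form with $\|f_4\| \le 1$ can have $\|f_4\|_F^2$ of order $n^3$.

Let us show that every form can be balanced quickly. Suppose that
$\mu|x|^4 \le d(x) \le L|x|^4$ with $\mu > 0$. We do not need to know these constants. Scaling
the variables so that $d(e_1) = 1$, we have $\mu \le 1 \le L$. Consider the process
\begin{equation}\label{halp}
\Sigma_0 = I, \qquad \Sigma_k = \T(\Sigma_{k-1})^{-t_k}, \quad t_k = \tfrac{k}{k+2},
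\quad k \ge 1 .
\end{equation}
Each step costs $O(n^4)$ operations. We stop as soon as
$\frac12\Sigma_k^{-1} \preceq \T(\Sigma_k) \preceq 2\Sigma_k^{-1}$.

\begin{lemma}\label{lm-bal}
Process (\ref{halp}) stops at some $k \le \lceil 6\ln(48nL/\mu) \rceil$. For
$W = 2^{-1/4}\Sigma_k^{1/2}$, the form $y \mapsto d(Wy)$ is balanced.
\end{lemma}
\begin{proof}
A substitution $x = Wy$ replaces $\T(I)$ by $W^T\T(WW^T)W$. This gives the second statement.

By (\ref{wick}), $\la \T(\Sigma),\Sigma\ra \ge \frac{\mu}{3}({\rm tr}\,\Sigma)^2$ for
$\Sigma \succeq 0$. Hence the function $\frac12\la \T(\Sigma),\Sigma\ra - \ln\det\Sigma$ has a
minimizer $\Sigma_* \succ 0$, and $\T(\Sigma_*) = \Sigma_*^{-1}$. The form $d(\Sigma_*^{1/2}y)$
is balanced, so by (\ref{round}),
\begin{equation}\label{star}
d(x) \le \la \Sigma_*^{-1}x,x\ra^2 \le 48n\,d(x).
\end{equation}
Consider the Thompson metric $\Delta(A,B) = \min\{s \ge 0: e^{-s}B \preceq A \preceq e^sB\}$ on
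positive definite matrices. By (\ref{star}), $D = \Delta(\Sigma_*,I) \le \frac12\ln(48nL/\mu)$.
The map $\Phi(\Sigma) = \T(\Sigma)^{-1}$ does not increase $\Delta$ and fixes $\Sigma_*$. For
$s,t \in [0,1]$ we have
\[
\Delta(A^t,B^t) \le t\,\Delta(A,B), \qquad \Delta(A^s,A^t) = |s-t|\,\Delta(A,I),
\]
the first relation being a consequence of the operator monotonicity of $A \mapsto A^t$.

The rest follows the analysis of anchored iterations in \cite{SS}. We have
$\Delta(\Sigma_k,\Sigma_*) \le t_k\Delta(\Sigma_{k-1},\Sigma_*) + (1-t_k)D$. Thus
$\Delta(\Sigma_k,\Sigma_*) \le D$ and $\Delta(\Phi(\Sigma_k),I) \le 2D$ for all $k \ge 0$. The
numbers $r_k = \Delta(\Sigma_k,\Sigma_{k-1})$ satisfy $r_1 \le \frac23 D$ and
\[
r_{k+1} \le t_kr_k + 2D(t_{k+1}-t_k) = \tfrac{k}{k+2}\,r_k + \tfrac{4D}{(k+2)(k+3)} .
\]
By induction, $r_k \le \frac{4D}{k+2}$. Therefore
$\Delta(\Sigma_k,\Phi(\Sigma_k)) \le r_{k+1} + 2D(1-t_{k+1}) \le \frac{8D}{k+3}$. For
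$k \ge 12D$ this is smaller than $\ln 2$.
\end{proof}

\section{Cheap approximations}\label{sc-up}

If $d$ is balanced, then by (\ref{round}) the form $\vf$ of Lemma \ref{lm-pert} satisfies
\begin{equation}\label{mult}
d(x) \;\le\; \vf(x) \;\le\; (1 + 192\,n\eta)\,d(x).
\end{equation}
So, for $q \le \frac12$, condition (\ref{approx}) holds if we take
\begin{equation}\label{eta}
\eta = \frac{1}{384\,qn}.
\end{equation}
It remains to find a cheap form $S$ with $\|S - f_4\| \le \eta$. We combine the greedy
decomposition of tensors \cite{VKKV} with Lupanov's tables of partial sums \cite{Lup}.

\begin{theorem}\label{th-up}
For all $q \in (0,\frac12]$ we have $\mathcal{C}(n,q) \le C\,(n^2 + q^2n^4/\ln n)$.
\end{theorem}
\begin{proof}
Applying a linear map to the argument costs $O(n^2)$ operations. So we can assume that $d$ is
balanced. Define $\eta$ by (\ref{eta}).

Start with $R = f_4$, and repeat the following step as long as $\|R\| > \eta$. Choose a unit
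vector $u$ with $|R[u]^4| = \|R\|$. Let $z$ be an integer vector nearest to $16\sqrt n\,u$, and
let $v = z/|z|$. Then $\|z\|_1 \le 17n$ and $|\frac{z}{16\sqrt n} - u| \le \frac{1}{32}$, whence
$|v-u| \le \frac{1}{16}$. Consequently,
\[
|R[v]^4| \ge \|R\| - 4\|R\|\,|v-u| \ge \tfrac34\eta .
\]
Replace $R$ by $R - \frac{s\eta}{2}v^{\otimes 4}$, where $s$ is the sign of $R[v]^4$. The form
$R$ remains symmetric, and $\|R\|_F^2$ decreases by
$\eta|R[v]^4| - \frac14\eta^2 \ge \frac12\eta^2$. By (\ref{frob}), the process ends after
$r \le 9n/\eta^2 \le Cq^2n^3$ steps. By Lemma \ref{lm-pert} and (\ref{mult}), the form
\begin{equation}\label{greedy}
\vf(x) = 3\eta|x|^4 + \frac{\eta}{2}\sum_{i=1}^r \frac{s_i}{|z_i|^4}\la z_i,x\ra^4
\end{equation}
is convex and satisfies (\ref{approx}).

Let us compute the values $\la z_i,x\ra$. Encode each vector $z_i$ by a word of length at most
$18n$ in three letters: ``add the current coordinate of $x$'', ``subtract it'', and ``pass to the
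next coordinate''. Cut the words into pieces of length $b = \lceil \frac12\log_3 n\rceil$ (the
last piece may be shorter). The contribution of a piece is a signed sum of at most $b$
coordinates of $x$, determined by the piece and by the coordinate at which it starts. There are
at most $n3^{b+1} = O(n^{3/2})$ such sums, and we compute all of them in
$O(n^{3/2}\ln n) = O(n^2)$ operations. After that, each $\la z_i,x\ra$ costs $O(n/\ln n)$
additions, and (\ref{greedy}) costs $O(n+r)$ more operations.
\end{proof}

This construction maximizes a quartic form on the sphere, so it proves only existence. For use
in a method, we can instead sample the coefficients of $f_4$, in the spirit of \cite{AM,NDT}.
We need the following result of Boedihardjo \cite[Corollary 1.6]{Boe}. Let the $n^4$
coefficients of a $4$-linear form $X$ be independent, centered, bounded in absolute value by
$K$, and have variances at most $\sigma^2$. Then, for all $t \ge 0$,
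\begin{equation}\label{boe}
\Ex\|X\| \le 32\,\sigma\sqrt n + CK\ln^2 n, \qquad
\mathsf{P}\big(\|X\| \ge \Ex\|X\| + t\big) \le Ce^{-ct^2/K^2}.
\end{equation}

\begin{theorem}\label{th-sparse}
Let $d$ be balanced and $\eta \in (0,1]$. In $O(n^4)$ operations we can generate a random
$4$-linear form $S$ which, with probability at least $1 - n^{-2}$, satisfies
$\|S - f_4\| \le \eta$ and has at most
\begin{equation}\label{nnz}
C\,\Big( \frac{n^2}{\eta^2} + \frac{n^{5/2}\ln^2 n}{\eta} \Big)
\end{equation}
nonzero coefficients.
\end{theorem}
\begin{proof}
Let $\sigma = \eta/(128\sqrt n)$ and $K = c_1\eta/\ln^2 n$, where $c_1$ is a small absolute
constant. Independently for each nonzero coefficient $a$ of $f_4$, put
\[
p = \min\{1,\; a^2/\sigma^2 + |a|/K\},
\]
and let the corresponding coefficient of $S$ be $a/p$ with probability $p$, and zero otherwise.
Zero coefficients are kept. If $p = 1$, there is no error. If $p < 1$, the error is centered,
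bounded by $|a|/p \le K$, and has variance at most $a^2/p \le \sigma^2$. For $c_1$ small enough,
(\ref{boe}) gives $\Ex\|S - f_4\| \le \eta/2$ and
$\mathsf{P}(\|S - f_4\| > \eta) \le \frac12 n^{-2}$.

Since $\sum |a| \le n^2\|f_4\|_F$, by (\ref{frob}) the expected number of nonzero coefficients
of $S$ is at most
\[
N_0 = \frac{9n}{2\sigma^2} + \frac{3n^{5/2}}{K}.
\]
The same bound holds for the variance of this number. By Chebyshev's inequality, the number
exceeds $2N_0$ with probability at most $1/N_0 \le \frac12 n^{-2}$.
\end{proof}

For the choice (\ref{eta}), the bound (\ref{nnz}) is $O(q^2n^4 + qn^{7/2}\ln^2 n)$. If
$q \ge n^{-1/2}\ln^2 n$, it is within a factor $O(\ln n)$ of Theorem \ref{th-up}.

\section{Lower bounds}\label{sc-low}

Our difficult forms are obtained from an average of random fourth powers by subtracting almost
all of its expectation. What remains is small in a typical direction, but it has a high peak at
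each of the random vectors. Convexity survives the subtraction because an average of
nonnegative variables has a light lower tail, whatever its upper tail is.

Let $a, a_1, a_2, \dots$ be independent and uniformly distributed on the sphere of radius
$\sqrt n$. Denote
\[
Z_i(x,y) = \la a_i,x\ra^2\la a_i,y\ra^2, \qquad
\zeta(x,y) = \Ex Z_i(x,y) = \tfrac{n}{n+2}\big(|x|^2|y|^2 + 2\la x,y\ra^2\big).
\]
The proof of the next lemma adapts the smoothing argument used by Oliveira \cite{Oli} for
quadratic forms.

\begin{lemma}\label{lm-tail}
There is an absolute constant $C_0$ such that for $m \ge n$, with probability at least
$1 - 3e^{-n}$, all unit vectors $x,y$ satisfy
\[
\frac1m\sum_{i=1}^m Z_i(x,y) \;\ge\; \zeta(x,y) - C_0\sqrt{n/m}.
\]
\end{lemma}
\begin{proof}
Let $\lambda = \sqrt{n/m}$. For $u,v \in \R^n$ define
\[
\Psi(u,v) = \lambda\sum_{i=1}^m \big[\zeta(u,v) - Z_i(u,v)\big]
- \tfrac{105}{2}\,m\lambda^2|u|^4|v|^4 .
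\]
Since $\Ex\la a,u\ra^8 \le 105|u|^8$, we have $\Ex Z_i^2(u,v) \le 105|u|^4|v|^4$. The inequality
$e^{-t} \le 1 - t + \frac12t^2$ for $t \ge 0$ now gives $\Ex e^{\Psi(u,v)} \le 1$.

Let $\pi_{x,y}$ be the Gaussian measure on $\R^{2n}$ with mean $(x,y)$ and covariance
$\frac1n I$. By Markov's inequality, $\int e^{\Psi}d\pi_{0,0} \le e^n$ with probability at least
$1 - e^{-n}$. For unit $x,y$, the relative entropy of $\pi_{x,y}$ with respect to $\pi_{0,0}$
equals $n$. Hence, on this event, the variational inequality for entropy gives
\begin{equation}\label{dv}
\int \Psi\,d\pi_{x,y} \le n + \ln\int e^{\Psi}d\pi_{0,0} \le 2n
\end{equation}
for all unit $x,y$ simultaneously. Since $|a_i|^2 = n$, we have
\[
\int Z_i\,d\pi_{x,y} = (\la a_i,x\ra^2+1)(\la a_i,y\ra^2+1), \qquad
\int \zeta\,d\pi_{x,y} = \zeta(x,y) + 3 .
\]
Also, $\int |u|^4|v|^4 d\pi_{x,y} = (4 + \frac6n)^2 \le 100$. Dividing (\ref{dv}) by $\lambda m$,
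we get
\[
\zeta(x,y) - \frac1m\sum_{i=1}^m Z_i(x,y) \le 5252\,\lambda
+ 2\,\Big\| \frac1m\sum_{i=1}^m a_ia_i^T - I \Big\|_{\rm op}.
\]
The vectors $a_i$ are isotropic and sub-Gaussian with an absolute constant. So the last norm is
at most $C\sqrt{n/m}$ with probability at least $1 - 2e^{-n}$ \cite[Theorem 4.6.1]{Ver}.
\end{proof}

Now we separate the random forms from each other by a volume estimate, as in Gluskin's method
\cite{Glu}.

\begin{theorem}\label{th-pack}
There are absolute constants $n_0$ and $c_0 \in (0,1)$ with the following property. For
$n \ge n_0$ and $1 \le \Lambda \le c_0n$, there exist $M \ge \exp(c_0n^4/\Lambda^2)$ convex
quartic forms $d_1,\dots,d_M$ such that
\begin{equation}\label{range}
\tfrac1n|x|^4 \le d_i(x) \le 2n^2|x|^4, \qquad x \in \R^n,
\end{equation}
and for all $i < j$ the inequality $d_j(x) \le \Lambda d_i(x)$ fails at some point $x$.
\end{theorem}
\begin{proof}
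Put
\[
C_1 = 2(C_0+3), \qquad m = \Big\lfloor \frac{n^3}{(6e^4C_1\Lambda)^2} \Big\rfloor, \qquad
\delta = C_1\sqrt{n/m}.
\]
For small $c_0$ we have $n < m \le n^3$, and so $\frac1n \le \delta \le C_1$. Consider the random
form
\[
d(x) = f_4[x]^4 = \frac1m\sum_{k=1}^m \la a_k,x\ra^4 - (1-2\delta)\,\Ex\la a,x\ra^4 .
\]
Call the sample {\em good} if the conclusion of Lemma \ref{lm-tail} holds for each of its $m$
subsamples of size $m-1$. For $n \ge n_0$, this has probability at least
$1 - 3me^{-n} \ge \frac12$.

Let the sample be good, and let $|x| = |y| = 1$. Since $\frac12 \le \zeta(x,y) \le 3$, for each
$k$ we have
\[
\frac1m\sum_{i \ne k} Z_i(x,y) \ge \zeta(x,y) - \frac3m - C_0\sqrt{n/m}
\ge (1-\delta)\,\zeta(x,y).
\]
Therefore $f_4[x]^2[y]^2 \ge \frac1m Z_k(x,y) + \delta\zeta(x,y) \ge 0$. Thus $d$ is convex, and
\begin{equation}\label{peak}
d(x) \ge \tfrac1m\la a_k,x\ra^4 + \delta|x|^4, \qquad x \in \R^n, \quad k = 1,\dots,m .
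\end{equation}
Also $d(x) \le (n^2 + 6\delta)|x|^4$, so (\ref{range}) holds for $n \ge n_0$. All functions
$\la a_k,x\ra^4$ have the same mean $\frac{3n}{n+2}$ over the unit sphere. Hence the mean of $d$
over the unit sphere is at most $6\delta$.

Fix a form $\bar d$ produced by a good sample, and consider the convex body
\[
Q = \{\, g : \; \la g,x\ra^4 \le \Lambda\bar d(x) \;\; \forall x \in \R^n \,\}.
\]
Its support function is $(\Lambda\bar d)^{1/4}$. By Urysohn's inequality, the radius of the ball
having the same volume as $Q$ does not exceed the mean of this function over the unit sphere.
This mean is at most $(6\Lambda\delta)^{1/4}$. The vector $m^{-1/4}a$ is uniform on the sphere
of radius $(n^2/m)^{1/4}$, and $Q$ contains the segments joining its points to the origin.
Comparing volumes, we get
\[
\mathsf{P}\big(m^{-1/4}a \in Q\big) \le \Big(\frac{6\Lambda\delta m}{n^2}\Big)^{n/4}
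= \Big(\frac{6C_1\Lambda\sqrt m}{n^{3/2}}\Big)^{n/4} \le e^{-n}.
\]
If a sample is good and $d \le \Lambda\bar d$ everywhere, then by (\ref{peak}) all $m$ vectors
$m^{-1/4}a_k$ belong to $Q$. The probability of this event is at most $e^{-mn}$.

Now choose the forms one by one. If $d_1,\dots,d_{j-1}$ are chosen and
$(j-1)e^{-mn} < \frac12$, there is a good sample whose form $d_j$ is not majorized by any of the
forms $\Lambda d_i$, $i<j$. We obtain at least $\frac12e^{mn}$ forms, which is enough for small
$c_0$.
\end{proof}

For $\Lambda = 1/q$, no function $\vf$ can satisfy (\ref{approx}) for two of these forms. Hence,
for $q \ge C/n$, any binary description of admissible norms, polynomial or not, takes
$\Omega(q^2n^4)$ bits in the worst case. Note that (\ref{greedy}) is described by $O(q^2n^4)$
bits, apart from the value of $\eta$ and the change of variables.

To pass from bits to operations, we must take care of real constants. We use a standard
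parametrization of programs (compare with \cite{HS}).

\begin{lemma}\label{lm-prog}
The set of quartic forms computable in $N$ operations is covered by the images of at most
$[3(n+N+1)^2]^N$ polynomial maps from $\R^{2N}$ to the space of quartic forms, each of degree at
most $4N$.
\end{lemma}
\begin{proof}
We can assume that there are exactly $N$ operations. The {\em shape} of a program records, for
each operation, its type and its two operands, but not the values of the constants. There are at
most $[3(n+N+1)^2]^N$ shapes.

Fix a shape, and denote by $g^{(k)}$ the homogeneous component of degree $k$ of a polynomial
$g$. For $k \ge 1$ we have $(u \pm v)^{(k)} = u^{(k)} \pm v^{(k)}$ and
\[
(uv)^{(k)} = u^{(0)}v^{(k)} + v^{(0)}u^{(k)} + \sum_{0<i<k} u^{(i)}v^{(k-i)} .
\]
Treat the two numbers $u^{(0)}, v^{(0)}$ of each multiplication as free parameters. There are at
most $2N$ of them. By induction on $t$, for $k \ge 1$ the coefficients of the $k$th component of
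the $t$th result are polynomials of degree at most $kt$ in these parameters, determined by the
shape. It remains to take $k = 4$ and $t = N$.
\end{proof}

\begin{theorem}\label{th-main}
For all $n \ge 2$ and $q \in (0,\frac12]$ we have
\[
c\,\Big(n^2 + \frac{q^2n^4}{\ln n}\Big) \;\le\; \mathcal{C}(n,q)
\;\le\; C\,\Big(n^2 + \frac{q^2n^4}{\ln n}\Big).
\]
The lower bound remains valid if the form $\vf$ is not required to be convex.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{th-up}. Suppose that every $d$ admits a quartic form $\vf$ which
satisfies (\ref{approx}) and is computable in $N$ operations.

Let us prove first that $N \ge cn^2$. Let $\mathcal V$ be the closure of the union of the images
in Lemma \ref{lm-prog}. It is a semialgebraic set of dimension at most $2N$. Take a subspace $U$
of dimension $\lfloor n/2\rfloor$, and let $P$ be the orthogonal projector with kernel $U$. For
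$t \in (0,1]$, the form $(|Px|^2 + t|x|^2)^2$ has an approximation $\vf_t \in \mathcal V$. These
approximations are bounded. So, as $t \to 0$, they have a limit point $\vf \in \mathcal V$ with
$q\vf(x) \le |Px|^4 \le \vf(x)$. Its zero set is $U$. Thus, assigning to a form its zero set, we
get a semialgebraic map from a semialgebraic subset of $\mathcal V$ onto the Grassmannian. Such
maps do not increase dimension \cite[Section 2.8]{BCR}. Hence $2N \ge \lfloor n^2/4\rfloor$.

Put $\Lambda = 2/q$. If $n < n_0$ or $\Lambda > c_0n$, then $q^2n^4/\ln n \le Cn^2$ and we are
done. We are also done if $N > n^4$. In the remaining case, take the forms $d_i$ of Theorem
\ref{th-pack} and their approximations $\vf_i$. By (\ref{range}), $0 \le \vf_i \le n^3$ on the
unit sphere. So the coefficients of the monomials in $\vf_i$ lie in $[-24n^3,24n^3]$. Divide
this interval by a grid with step $n^{-5}$. The {\em type} of a form is the list of the signs of
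all differences between its coefficients and the points of the grid.

If $\vf_i$ and $\vf_j$ have the same type, then they differ on the unit sphere by at most
$n^4 \cdot n^{-5} = \frac1n$. In view of (\ref{range}), this gives
$d_j \le \vf_j \le \vf_i + d_i \le \Lambda d_i$, which is impossible for $i<j$. So all $M$ types
are different.

On the other hand, $s$ real polynomials of degree at most $D$ in $k$ variables,
$s \ge k \ge 2$, have at most $(50Ds/k)^k$ sign patterns \cite[Theorem 6.2.1]{Mat}. Apply this to
each map of Lemma \ref{lm-prog}, with $k = 2N$, $D = 4N$ and $48n^8 \le s \le 49n^{12}$. Since
$N \le n^4$, we get
\[
\exp(c_0q^2n^4/4) \le M \le [3(n+N+1)^2]^N\,(4900\,n^{12})^{2N} \le \exp(CN\ln n).
\]
Thus $N \ge c\,q^2n^4/\ln n$.
\end{proof}

\section{Multilevel Quartic Newton Method}\label{sc-ml}

By Theorem \ref{th-main}, a single norm cannot be both well conditioned and much cheaper than
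$d$. However, a chain of norms can serve both purposes. Assume that $d$ is balanced, and put
\[
\rho = 10^4, \qquad \eta_l = \frac{\rho^l}{192\,n}, \qquad
\ell = \min\{l : \eta_l \ge 1\} \ge 1 .
\]
Let $\vf_0 = d$. For $0 < l < \ell$, generate $S_l$ by Theorem \ref{th-sparse} with
$\eta = \eta_l$. Put $S_\ell = 0$, so that $\|S_\ell - f_4\| \le 1 \le \eta_\ell$ by
(\ref{round}). Define
\[
\vf_l(x) = S_l[x]^4 + 3\eta_l|x|^4, \qquad l = 1,\dots,\ell .
\]
Since $\ell - 1 \le n$, the conclusions of Theorem \ref{th-sparse} hold at all levels with
probability at least $1 - \frac1n$. From now on we assume that they do. Then all forms $\vf_l$
are convex, and
\begin{equation}\label{chain}
\vf_l \;\le\; \vf_{l+1} \;\le\; 2\rho\,\vf_l, \qquad l = 0,\dots,\ell-1 .
\end{equation}
Indeed, for $l = 0$ this follows from (\ref{mult}), and for $l \ge 1$ from (\ref{pert}).

Denote $\beta_l = (11/6)^l$. We say that a convex quartic polynomial $p$ has {\em level} $l$ if
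its leading form is $\beta_l\vf_l$. Thus, $f$ has level $0$. For $p$ of level $l$, Corollary 1 in
\cite{Nes} with $\tau = \frac{5}{12}$ gives, for all $x$ and $h$,
\begin{equation}\label{two}
\begin{array}{rcl}
p(x+h) &\ge& p(x) + \la \nabla p(x),h\ra + \frac{1}{10}\la \nabla^2p(x)h,h\ra
+ \frac16\,\beta_l\vf_l(h),\\[1ex]
p(x+h) &\le& p(x) + \la \nabla p(x),h\ra + \frac{9}{10}\la \nabla^2p(x)h,h\ra
+ \frac{11}{6}\,\beta_l\vf_l(h).
\end{array}
\end{equation}
For $l < \ell$, define the model
\begin{equation}\label{model}
\hat p_x(y) = p(x) + \la \nabla p(x),y-x\ra + \tfrac{9}{10}\la \nabla^2p(x)(y-x),y-x\ra
+ \beta_{l+1}\vf_{l+1}(y-x).
\end{equation}
It is a convex polynomial of level $l+1$, and $\hat p_x(x) = p(x)$. The next lemma is the
estimate behind Theorem 4 in \cite{Nes}, written with our constants.

\begin{lemma}\label{lm-step}
Let $p$ have level $l < \ell$, and let $P = p + \psi$, $P^* = \min P$ and $\alpha = \frac{1}{61}$.
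Then for any $x \in {\rm dom}\,\psi$ we have $\hat p_x \ge p$ and
\[
\min_y\,[\,\hat p_x(y) + \psi(y)\,] \;\le\; P(x) - \alpha\,(P(x) - P^*).
\]
\end{lemma}
\begin{proof}
The first statement follows from (\ref{chain}) and (\ref{two}). Both minima are attained, since
the leading forms are positive definite. Let $x+h$ minimize $P$. We have $9\alpha \le 1$ and
$22\rho\alpha^3 \le 1$. By (\ref{chain}), the latter gives
$\alpha^3\beta_{l+1}\vf_{l+1}(h) \le \frac16\beta_l\vf_l(h)$. So the first inequality in
(\ref{two}) implies
\[
\hat p_x(x+\alpha h) \le p(x) + \alpha\,[\,p(x+h) - p(x)\,].
\]
It remains to add $\psi(x+\alpha h) \le \psi(x) + \alpha[\psi(x+h) - \psi(x)]$.
\end{proof}

Consider the following recursive scheme.
\begin{equation}\label{met}
\begin{array}{|l|}
\hline \\[-1.5ex]
\multicolumn{1}{|c|}{\mbox{\bf Multilevel Quartic Newton Method}}\\[1ex]
\hline \\[-1.5ex]
\mbox{{\bf Procedure} $\mathcal M_l(p,x)$, for $p$ of level $l$ and $x \in {\rm dom}\,\psi$.}\\[1ex]
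\quad \mbox{If $l = \ell$, return $\arg\min_y\,[\,p(y) + \psi(y)\,]$.}\\[1ex]
\quad \mbox{Otherwise, set $y_0 = x$, compute
$y_{k+1} = \mathcal M_{l+1}(\hat p_{y_k},y_k)$}\\
\quad \mbox{for $k = 0,\dots,99$, and return $y_{100}$.}\\[1.5ex]
\mbox{{\bf Initialization.} Take $x_0 \in {\rm dom}\,\psi$.}\\[1ex]
\mbox{{\bf $t$th iteration ($t \ge 0$).} Set $x_{t+1} = \mathcal M_0(f,x_t)$.}\\[1ex]
\hline
\end{array}
\end{equation}
At level $\ell$, the polynomial $p$ is always a model (\ref{model}) with
$\vf_\ell(h) = 3\eta_\ell|h|^4$. Thus, the only problems that we solve directly are the auxiliary
problems of the relaxed method of \cite{Nes} for a Euclidean norm. We call them {\em Euclidean
problems}.

\begin{theorem}\label{th-ml}
For all $t \ge 0$, method (\ref{met}) satisfies
\[
F(x_t) - F^* \;\le\; 2^{-t}\,(F(x_0) - F^*).
\]
Each iteration requires $O(n^4)$ operations and the solution of $O(\sqrt n)$ Euclidean problems.
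For $\psi \equiv 0$, its whole cost is $O(n^4)$.
\end{theorem}
\begin{proof}
Let us prove by descending induction on $l$ that $\mathcal M_l(p,x)$ returns a point whose
residual in $P = p+\psi$ is at most half of the residual of $x$. For $l = \ell$ this is evident.
Let $l < \ell$, and denote by $\hat P_k^*$ the minimum of $\hat p_{y_k} + \psi$. By the inductive
assumption and Lemma \ref{lm-step},
\[
P(y_{k+1}) \le \hat p_{y_k}(y_{k+1}) + \psi(y_{k+1}) \le \tfrac12P(y_k) + \tfrac12\hat P_k^*
\le P(y_k) - \tfrac{1}{122}\,(P(y_k) - P^*).
\]
Since $(1 - \frac{1}{122})^{100} < \frac12$, the induction is complete. For $l = 0$ we get the
rate of convergence.

Let us count the operations in one iteration. Procedure $\mathcal M_l$ is called $100^l$ times.
Since $\rho^{\ell-1} < 192n$, there are $100^\ell \le 100\sqrt{192n}$ Euclidean problems. For
$\psi \equiv 0$ they cost $O(n^{7/2})$ operations in total.

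At a level $l < \ell$, we compute $100^{l+1}$ times the value, the gradient and the Hessian of a
polynomial of this level. For $l = 0$ each computation costs $O(n^4)$. For $l \ge 1$ we keep the
polynomial in the form (\ref{model}), without expanding the shift. Then the cost is
$O(n^2 + N_l)$, where $N_l$ is the number of nonzero coefficients of $S_l$. By (\ref{nnz}) and
since $\rho^l < 192n$,
\[
n^2 + N_l \le n^2 + C\big(n^4\rho^{-2l} + n^{7/2}\rho^{-l}\ln^2 n\big) \le Cn^4\rho^{-l}.
\]
So the total cost is at most $Cn^4\sum_{l \ge 0} 100^{l+1}10^{-4l} = O(n^4)$.
\end{proof}

The proof shows that the Euclidean problems need not be solved exactly. It is enough to halve
their residuals. We have made no attempt to optimize the constants.

\section{Total cost and applications}\label{sc-tot}

Let us put together Lemma \ref{lm-bal} and Theorems \ref{th-sparse} and \ref{th-ml}. Generating
all forms $S_l$ takes $O(n^4\ln n)$ operations. Passing to the balanced coordinates in the terms
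of $f$ of degree at most three takes $O(n^4)$ operations.

\begin{corollary}
Let $d$ be a convex quartic form with $\mu|x|^4 \le d(x) \le L|x|^4$, $\mu > 0$. There is a
randomized preprocessing of $d$, consisting of $O(n^4\ln(nL/\mu))$ operations and one linear
change of variables in $d$, which succeeds with probability at least $1 - \frac1n$. If it
succeeds, then for {\em every} convex polynomial $f$ with leading form $d$, every $x_0$, and
every $\epsilon \in (0, f(x_0) - \min f)$, we can find a point $x$ with
$f(x) - \min f \le \epsilon$ in
\[
O\Big( n^4 \Big\lceil \log_2\frac{f(x_0) - \min f}{\epsilon} \Big\rceil \Big)
\]
operations.
\end{corollary}

The change of variables consists of four products of an $n \times n$ matrix by an
$n \times n^3$ matrix. It costs $O(n^5)$ operations by the usual rule, and $O(n^{4.2})$ by fast
rectangular multiplication \cite{LGU}. It is not needed if $d$ is balanced up to a scalar
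factor. The picture is similar to that for convex quadratic functions, where one factorization
of cost $O(n^3)$ makes the cost of each subsequent problem proportional to the size of the data.

The success of the preprocessing does not depend on the lower-order terms of $f$, on $\psi$, or
on the starting point. So these can be chosen adaptively. This is the situation in the
difference-of-convex algorithms for quadratic inverse problems \cite{DN}, which minimize the
same quartic form with many different linear terms. It is also the situation in the original
Damped Quartic Newton Method \cite{Nes}. Up to a constant factor, all its auxiliary problems
have leading form $d$. Hence, for $\psi \equiv 0$, each of them can be solved to any fixed
relative accuracy in $O(n^4)$ operations, the same order as for computing the Hessian of a dense
polynomial $f$.

Two questions remain open. For a single problem solved to low accuracy, the change of variables
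dominates the total cost and can cancel the gain over accelerated methods which use only the
Euclidean norm provided by Lemma \ref{lm-bal}. We do not know whether it can be avoided. We also
do not know whether the bound of Theorem \ref{th-up} can be approached by a polynomial-time
construction when $n^{-1} \ll q \ll n^{-1/2}$.

\end{document}
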